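# A Direct Proof of the Unconstrained Maximization Formula for Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dearing and Song (2023) show that the optimal policy and value function of a finite-state discounted dynamic program solve an unconstrained maximization problem. Its objective is concave in the value function, and concave in the policy whenever the Bellman operator is. This note proves their theorem by substituting one inequality into the two terms of the objective, after which the two error terms cancel. The proof needs no auxiliary lemma, matrix inverse, series, induction or limit, and it never evaluates a policy. The same substitution gives their lower and upper bounds and, for strictly positive state weights, describes all maximizers.

**Keywords:** Dynamic programming, Bellman residual, MacQueen–Porteus bounds.

**JEL classification codes:** C61, C63.

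## 1 Introduction and Literature Review

A discounted dynamic program can be treated either as a fixed point problem or as an optimization problem. The second view is useful when the state space is large, because the objective still makes sense on a low-dimensional family of functions. The linear programs of Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003) exploit this, at the price of a constraint for each state and action. Petrik and Zilberstein (2010) and Petrik (2012) optimize over policies and values jointly through bilinear programs.

Dearing and Song (2023) remove the constraints by adding a multiple of the smallest Bellman residual to the objective. Their main theorem, Proposition 3 of their paper, says that the resulting objective is maximized by the optimal policy and value function, and gives its concavity properties. Their alternating algorithm and their lower bound on welfare both rest on it.

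The inequality behind the theorem is classical. It is a weighted average of the lower bound of Porteus (1971), which sharpens a bound of MacQueen (1966). The usual proofs start from the residual of a candidate value function $V$ and work out how far $V$ can be from the true one. They do this by summing a Neumann series (Puterman, 1994), by iterating the Bellman operator to its limit (Bertsekas, 2012), or by first proving a comparison lemma (MacQueen, 1966). Dearing and Song take the third route, obtaining their lemma from a result of Moré (1971).

This note shows that none of these preparations is needed. Let $c$ be the largest coordinate of $V-V^*$, where $V^*$ is the optimal value function. The first term of the objective exceeds its value at the optimum by at most $\beta c$, where $\beta$ is the discount factor. The second term is at most $-\beta c$. The size of $c$ is therefore irrelevant.

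The ingredients are old. The one inequality used is the step behind the sufficient conditions for a contraction in Blackwell (1965), and looking at the largest gap between two value functions is the device behind MacQueen's comparison lemma. My contribution is to apply them to the objective itself, which removes the intermediate results. I have not seen the proof in this form, although an argument this short may be known informally.

Section 2 sets out the model. Section 3 proves the theorem and draws its consequences for the algorithm. Section 4 compares the proof with earlier ones, then treats upper bounds and the case of equality. Section 5 concludes.

## 2 Description of the Problem

The setting is that of Dearing and Song (2023, Section 2). The state space $\mathcal X$ is finite and $\beta\in(0,1)$. A policy $p$ determines a payoff vector $U_p\in\mathbb R^{|\mathcal X|}$ and a transition matrix $F_p$, whose entries are nonnegative and whose rows sum to one. Policies may be choice probabilities, as in dynamic discrete choice, or continuous decisions, as in a discretized growth model. Inequalities between vectors hold state by state, and $\iota$ is the vector of ones.

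The Bellman operators are

$$T(p,V)=U_p+\beta F_pV,\qquad T(V)=\max_p T(p,V),$$

with the maximum taken state by state. A policy with $T(p,V)=T(V)$ is called *greedy* for $V$. The value $V_p$ of a policy is the unique solution of $T(p,V_p)=V_p$. The optimal value function solves the Bellman equation $V^*=T(V^*)$, and an optimal policy $p^*$ is greedy for it. Written out,

$$T(p,V^*)\le V^*\ \text{ for every } p,\qquad T(p^*,V^*)=V^*. \tag{1}$$

The proof of the main theorem uses nothing about $(p^*,V^*)$ except (1).

Fix weights $w\ge0$ with $w'\iota=1$. The objective is

$$L(p,V)=w'T(p,V)+\frac{\beta}{1-\beta}\,m(p,V),\qquad m(p,V)=\min_x\{T(p,V)(x)-V(x)\}. \tag{2}$$

## 3 Analysis and Proofs

### 3.1 Solution of the Unconstrained Problem

**Proposition 1** (Dearing and Song, 2023, Proposition 3). *In the setting of Section 2:*

1. *$(p^*,V^*)$ maximizes $L(p,V)$ over all policies $p$ and all $V\in\mathbb R^{|\mathcal X|}$.*
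2. *$L(p^*,V^*)=w'V^*$.*
3. *$L$ is concave in $V$ for each $p$. For each $V$, it is concave in $p$ on any convex set of policies on which every coordinate of $T(\cdot,V)$ is concave.*

*Proof.* Fix $(p,V)$ and let $c=\max_x\{V(x)-V^*(x)\}$. By (1), and because the rows of $F_p$ are probability vectors,

$$T(p,V)=T(p,V^*)+\beta F_p(V-V^*)\le V^*+\beta c\,\iota. \tag{3}$$

Substituting (3) into the two terms of $L$ gives

$$w'T(p,V)\le w'V^*+\beta c,\qquad m(p,V)\le\min_x\{V^*(x)-V(x)\}+\beta c=-(1-\beta)c. \tag{4}$$

Hence $L(p,V)\le w'V^*+\beta c-\beta c=w'V^*$. Equality holds at $(p^*,V^*)$, since $T(p^*,V^*)=V^*$. This proves parts 1 and 2.

For part 3, each coordinate of $T$ is affine in $V$, and minima and nonnegative combinations of concave functions are concave. □

This completes the proof of the main theorem. The source prints $w'V$ in part 2, a misprint for the $w'V^*$ that its proof establishes.

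Dearing and Song maximize $L$ in one argument at a time.

**Algorithm 1.** *Start from a policy $p^0$. For $h=1,2,\dots$:*

1. *Value step: choose $V^h\in\arg\max_V L(p^{h-1},V)$.*
2. *Policy step: choose $p^h\in\arg\max_p L(p,V^h)$.*

The next result recovers their inequality (13) and the link with the policy iteration of Howard (1960).

**Proposition 2.** *For every $(p,V)$,*

$$L(p,V)\le L(p,V_p)=w'V_p\le w'V^*. \tag{5}$$

*Moreover, any policy that is greedy for $V$ maximizes $L(\cdot,V)$. Thus Howard's iteration, in which $V^h=V_{p^{h-1}}$ and $p^h$ is greedy for $V^h$, is a run of Algorithm 1.*

*Proof.* In the model where $p$ is the only available policy, the pair $(p,V_p)$ satisfies (1). Proposition 1 for that model gives $L(p,V)\le L(p,V_p)=w'V_p$. Proposition 1 for the full model gives $L(p,V_p)\le w'V^*$. Finally, for fixed $V$, the objective (2) is a nondecreasing function of the vector $T(p,V)$, and a greedy policy maximizes every coordinate of that vector. □

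### 3.2 Approximation and Smoothing

For large problems, Dearing and Song set $V=\Psi\gamma$ and $p=\Phi\alpha$ for fixed basis matrices $\Psi$ and $\Phi$. Here $\alpha$ ranges over parameters for which $\Phi\alpha$ is a policy. They also replace $m$ by

$$m_\sigma(p,V)=-\sigma\ln\sum_x\exp\{-[T(p,V)(x)-V(x)]/\sigma\},\qquad \sigma>0.$$

Write $L_\sigma$ for the resulting objective, and put $L_0=L$.

**Proposition 3.** *Let $\sigma\ge0$.*

1. *$L_\sigma(p,V)\le w'V_p\le w'V^*$ for every $(p,V)$.*
2. *$L_\sigma(\Phi\alpha,\Psi\gamma)$ is concave in $\gamma$. It is concave in $\alpha$ on any convex set on which every coordinate of $T(\Phi\alpha,\Psi\gamma)$ is concave in $\alpha$.*
3. *Under alternating maximization over $\gamma$ and $\alpha$, provided each maximum is attained, the objective values are nondecreasing and converge.*

*Proof.* Keeping only the largest term of the sum shows that $m_\sigma\le m$, so part 1 follows from (5). The function $z\mapsto\ln\sum_x e^{z(x)}$ is convex (Boyd and Vandenberghe, 2004, Section 3.1.5) and nondecreasing. So $m_\sigma$, like $m$, is a concave nondecreasing function of $T(p,V)-V$, which gives part 2. In each step the current point remains available, so the objective cannot fall. Part 1 bounds it above, which gives part 3. □

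## 4 Discussions and Extensions

### 4.1 Comparison With Earlier Proofs

Parts 2 and 3 of Proposition 1 are immediate in any treatment, so proofs differ only in how they show $L(p,V)\le w'V^*$. Write $H(p,V)=T(p,V)-V$. I know of three earlier routes.

*Series.* One inverts $I-\beta F_p$ by its Neumann series to obtain

$$V_p-T(p,V)=\sum_{t\ge1}\beta^tF_p^t\,H(p,V).$$

One then bounds each term using the fact that $F_p^t$ is stochastic, sums the geometric series, and invokes $V_p\le V^*$. See Puterman (1994, Section 6.6). The related occupancy-measure calculations of Petrik and Zilberstein (2010, Theorem 8) and Petrik (2012) use the same inverse, transposed.

*Iteration.* One applies $T(p,\cdot)$ repeatedly to $T(p,V)\ge V+m(p,V)\iota$ and tracks the accumulated constant by induction. Convergence of value iteration then allows a passage to the limit. This is the argument for the value iteration error bounds in Bertsekas (2012).

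*Comparison.* This route has four stages:

1. Prove that $H(p,W)\ge0$ implies $W\le V_p$.
2. Construct $W=V+(1-\beta)^{-1}m(p,V)\iota$ and verify that $H(p,W)\ge0$.
3. Verify that $L(p,V)=w'T(p,W)$.
4. Apply $T(p,\cdot)$ to $W\le V_p$ and invoke $V_p\le V^*$.

Dearing and Song follow this route through their Proposition 1 and Lemmas 1 and 2.

The closest predecessor of the present proof is the comparison route in its most economical form. There the first stage is done by MacQueen's largest-gap argument, and one can compare with $V^*$ directly. That version also avoids limits. It still proves a lemma, builds an auxiliary vector to satisfy the lemma's hypothesis, and uses monotonicity of the Bellman operator a second time to return to $L$.

In Section 3.1, inequality (3) is the single estimate that would open the proof of that lemma, and the theorem is read off from it. The saving is smaller against this version than against the others, but the lemma, the auxiliary vector and the second use of monotonicity all disappear.

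### 4.2 Upper Bounds for $w'V_p$ and $w'V^*$

Reversing (3) proves Propositions 5 and 6 of Dearing and Song. Define

$$\hat L(p,V)=w'T(p,V)+\frac{\beta}{1-\beta}\max_x\{T(p,V)(x)-V(x)\},$$

and let $\hat L(V)$ be the same expression with $T(V)$ in place of $T(p,V)$.

**Proposition 4.** *Both $\hat L(p,V)$ and $\hat L(V)$ are convex in $V$. Their minima over $V\in\mathbb R^{|\mathcal X|}$ are $w'V_p$ and $w'V^*$, respectively.*

*Proof.* Let $c=\min_x\{V(x)-V_p(x)\}$. Then

$$T(p,V)=V_p+\beta F_p(V-V_p)\ge V_p+\beta c\,\iota.$$

Since $\max_x\{V_p(x)-V(x)\}=-c$, substitution gives $\hat L(p,V)\ge w'V_p+\beta c-\beta c=w'V_p$, with equality at $V_p$.

Next, $T(V)\ge T(p^*,V)$ and $V_{p^*}=V^*$. Hence $\hat L(V)\ge\hat L(p^*,V)\ge w'V^*$, with equality at $V^*$. Both functions are built from affine functions of $V$ by maxima and nonnegative combinations, so they are convex. □

### 4.3 The Set of Maximizers

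Because the proof rests on one inequality, the case of equality is easy to identify. Call a state $y$ a *successor under $p$* if $F_p(x,y)>0$ for some $x$.

**Proposition 5.** *Suppose that $w(x)>0$ for every $x$.*

1. *$(p,V)$ maximizes $L$ if and only if $p$ is greedy for $V^*$ and $V-V^*$ attains its maximum at every successor under $p$.*
2. *For fixed $p$, a vector $V$ maximizes $L(p,\cdot)$ if and only if $V-V_p$ attains its maximum at every successor under $p$. In that case,*

$$T(p,V)+\frac{\beta}{1-\beta}\,m(p,V)\,\iota=V_p. \tag{6}$$

*Proof.* If $L(p,V)=w'V^*$, both inequalities in (4) are equalities. As all weights are positive, the first forces equality in every coordinate of (3). Conversely, equality in (3) gives equality throughout (4). Now equality in (3) means exactly that $T(p,V^*)=V^*$ and $F_p(V-V^*)=c\iota$. Since $V-V^*\le c\iota$, the latter holds if and only if $V-V^*$ equals $c$ at every successor. This proves part 1.

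For part 2, apply this argument to the model whose only policy is $p$, with $c=\max_x\{V(x)-V_p(x)\}$. At a maximizer, $T(p,V)=V_p+\beta c\iota$ and $m(p,V)=-(1-\beta)c$, which gives (6). □

In discussing their algorithm, Dearing and Song state that fixing $V$ at one state makes the solution of the value step unique. For positive weights, Proposition 5 confirms this when every state is a successor. Otherwise it can fail, and the choice of solution matters.

**Example 1. A state that is never entered.** *Let $\mathcal X=\{1,2\}$. In state 1 the agent either stays, with payoff 0, or moves to state 2, with payoff 1. State 2 pays 0 and leads to state 1. Let $p$ be the policy of staying, so that $V_p=0$, and let $V=(0,-2/\beta)'$.*

*Then $T(p,V)=0$ and $m(p,V)=0$. By (5), both $V$ and $V_p$ solve the value step, and both vanish at state 1. Under $V$, moving is worth $1-2=-1$, so $p$ is greedy for $V$. Algorithm 1 can therefore remain at $(p,V)$ forever, although always moving is worth $1/(1-\beta^2)>0$ in state 1.*

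The example does not affect Proposition 1. With positive weights, the remedy is to pass the left side of (6) to the policy step. Dearing and Song already compute this vector to recover the level of the value function, and (6) shows that it is exactly the output of Howard's evaluation step.

## 5 Conclusion

The main theorem of Dearing and Song follows from the Bellman equation and the fact that an average does not exceed a maximum. The proof also explains the coefficient $\beta/(1-\beta)$ as the one that cancels the two error terms in (4). Their separate results on the approximation error and on fixed points as $\sigma\to0$ are not treated here.

The proof of Proposition 1 does not need the extremum defining $c$ to be attained. It therefore holds on any measurable state space, with $\sup$ and $\inf$ in place of $\max$ and $\min$. The requirements are that payoffs and value functions are bounded and measurable, each $F_p$ is a Markov kernel, $w$ is a probability measure, and a pair satisfying (1) exists.
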